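\documentclass[11pt,reqno]{amsart}
\usepackage{times,amssymb,amsmath,amsthm,enumerate,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{problem}[theorem]{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\def\a{\alpha}
\def\e{\varepsilon}
\def\E{\mathbb{E}}
\def\MM{\mathcal{M}}
\def\NN{\mathcal{N}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\vol}{vol}

\title{Coarse geometry of the critical privacy budget}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
On a metric space of exponential growth, a private mechanism can have bounded error only if the privacy budget reaches a critical value. Standard arguments place this value between the growth rate $h$ of the packing numbers and $2h$. We ask whether the factor $2$ is necessary, and show that the answer depends on Yu's Property A. If the space has Property A, the critical budget is exactly $h$. If it does not, a bi-Lipschitz change of the metric brings the ratio of the two quantities arbitrarily close to $2$. For $D$-regular metric graphs of large girth the threshold is $2\ln(D/2)$, while for the tree that covers them it is $\ln(D-1)$. On regular trees and symmetric spaces of noncompact type, the optimal error at budget $h+\e$ is of order $\ln(1/\e)$. The Riemannian Laplace mechanism has error of order $1/\e$.
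\end{abstract}

\maketitle

\section{Introduction}

Suppose that a point of a metric space is to be replaced by a private synthetic point nearby. In Euclidean space, any positive privacy budget buys a bounded error. On a regular tree or in the hyperbolic plane, a small budget buys no bounded error at all. This paper is about the value of the budget at which the transition occurs.

We use metric privacy~\cite{CABP} and the notion of accuracy studied by Boedihardjo, Strohmer and Vershynin~\cite{BSV}. A \emph{mechanism} $\MM$ on a metric space $(Z,\rho)$ assigns to each $x\in Z$ a random point $\MM(x)\in Z$ with a Borel law $\mu_x$.

\begin{definition}[Privacy and accuracy]
A mechanism is \emph{$\a$-private} if $\mu_x\le e^{\a\rho(x,x')}\mu_{x'}$ for all $x,x'\in Z$. Its \emph{error} is $\sup_x\E\,\rho(\MM(x),x)$. The \emph{accuracy} $A(Z,\a)\in[0,\infty]$ is the infimum of the errors of all $\a$-private mechanisms.
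\end{definition}

Let $B(x,r)$ denote a closed ball. Call a set \emph{$s$-separated} if its distinct points are more than $s$ apart, and let $N(B,s)$ be the largest size of such a subset of $B$. The \emph{entropic scale} of~\cite{BSV} is
$$
s(Z,\a)=\inf\big\{s>0 \;\big|\; N(B(x,r),s)\le e^{\a r}\ \text{ for all }x\in Z,\ r>0\big\}.
$$
By \cite[Theorem~1.5]{BSV}, every connected space satisfies\footnote{The signs $\lesssim$ and $\asymp$ suppress absolute constants. With a subscript $Z$, the constants may depend on the space.}
\begin{equation}\label{eq: BSV}
s(Z,2\a)\lesssim A(Z,\a)\lesssim s(Z,\a/3).
\end{equation}
For convex subsets of normed spaces, the factors $2$ and $1/3$ are harmless. In general they are not: the left side of \eqref{eq: BSV} can be finite while the right side is infinite.

\begin{definition}[Critical budget]
The \emph{critical budget} and the \emph{packing entropy} of $Z$ are
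$$
\a_c(Z)=\inf\{\a>0\mid A(Z,\a)<\infty\},\qquad
h(Z)=\inf\{\a>0\mid s(Z,\a)<\infty\}.
$$
\end{definition}

For a connected graph of bounded degree, $h(Z)$ is the exponential growth rate of $\sup_x|B(x,r)|$.

\begin{problem}\label{problem: main}
When does the entropic scale predict the critical budget, in the sense that $\a_c(Z)=h(Z)$? How far off can the prediction be?
\end{problem}

\subsection{State of the art}

Inequality \eqref{eq: BSV} gives $h/2\le\a_c\le3h$. Its ingredients are the packing argument~\cite{HT} and the exponential mechanism~\cite{MT}. Optimizing the constants in both gives
\begin{equation}\label{eq: window}
h(Z)\le\a_c(Z)\le2h(Z).
\end{equation}
We know of no better general bounds in the literature. Kleinberg and Ligett~\cite{KL} studied a related question for bounded spaces, and showed that every accuracy is attainable at some finite budget exactly when the space of answers is totally bounded.

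The factor $2$ in \eqref{eq: window} pays for the normalizing constant of the exponential mechanism, which depends on the input. It disappears when symmetry makes this constant independent of the input, as for the Laplace mechanism on a homogeneous manifold~\cite{RBS}. It also disappears on finite spaces that admit a tight-constraints mechanism~\cite{ECP}. A similar factor arises in the extension theorem of Borgs, Chayes, Smith and Zadik~\cite{BCSZ} and in private selection~\cite{LT}. Graphs of large girth were used in~\cite{BCK} to prove lower bounds for a different task, the private Steiner tree problem.

\subsection{Our contributions}

Our answer involves a weak form of amenability that Yu~\cite{Yu} introduced in his work on the coarse Baum--Connes conjecture. We use the formulation of Higson and Roe~\cite{HR}.

\begin{definition}[Property A]
A metric space $Z$ has \emph{Property A} if for all $R,\e>0$ there are $S>0$ and finitely supported probability measures $\xi_x$ on $B(x,S)$, $x\in Z$, such that $\|\xi_x-\xi_{x'}\|_1\le\e$ whenever $\rho(x,x')\le R$.
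\end{definition}

Trees and finitely generated hyperbolic, amenable or linear groups have Property A, while a space that contains a sequence of expanders does not; see~\cite{NY}.

\begin{theorem}[Dichotomy]\label{thm: main}
Let $(Z,\rho)$ be a metric space with $h(Z)<\infty$.
\begin{enumerate}[(i)]
\item If $Z$ has Property A, then $\a_c(Z,\rho')=h(Z,\rho')$ for every metric $\rho'$ that is bi-Lipschitz equivalent to $\rho$, including $\rho$ itself.
\item If $Z$ does not have Property A, then for every $\e\in(0,1)$ there is a metric $\rho'$, bi-Lipschitz equivalent to $\rho$, such that
$$
\a_c(Z,\rho')\ge(2-\e)\,h(Z,\rho')>0.
$$
\end{enumerate}
\end{theorem}

Thus the best constant in the upper bound \eqref{eq: window}, taken over a bi-Lipschitz class, is either $1$ or $2$. Part (i) requires no symmetry and is proved in Theorem~\ref{thm: A}. Part (ii) is proved in Theorem~\ref{thm: not A}. It rests on a lower bound that counts edges in forests rather than points in packings (Lemma~\ref{lem: forest}). The loss of $\e$ in (ii) cannot be avoided (Proposition~\ref{prop: strict}).

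For finitely generated groups, Property A is equivalent to exactness of the reduced $C^*$-algebra~\cite{Oz}. So such a group is exact if and only if $\a_c=h$ for all metrics bi-Lipschitz equivalent to a word metric.

Our second result is a quantitative form of (i), which is informative for compact spaces too.

\begin{definition}[Nagata covers]
Let $m,L\ge1$. A metric space has \emph{$(m,L)$-Nagata covers} if for every $R>0$ it can be covered by sets of diameter at most $LR$ so that each ball of radius $R$ meets at most $m$ of them.
\end{definition}

Having such covers for some $m$ and $L$ means having finite Nagata dimension. Doubling spaces, metric trees, Euclidean buildings and homogeneous Hadamard manifolds all qualify~\cite{LS}.

\begin{theorem}[Finite Nagata dimension]\label{thm: Nagata}
Let $Z$ be a geodesic space with $(m,L)$-Nagata covers. For all $\a>0$ and $\e\in(0,1/2]$,
$$
s(Z,\a)\lesssim A(Z,\a)\lesssim L\Big[s\big(Z,(1-\e)\a\big)+\frac1\a\ln\frac m\e\Big].
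$$
\end{theorem}

The lower bound holds in all geodesic spaces (Theorem~\ref{thm: geodesic}). The upper bound is proved in Section~\ref{s: Nagata}. Its dependence on $\e$ is optimal, as the third example below shows for regular trees.

\subsection{Examples}\label{s: examples intro}

In a \emph{metric graph}, each edge is a segment of length one whose points all belong to the space. Let $D\ge3$.

\begin{enumerate}
\item (Theorem~\ref{thm: regular}): Finite connected $D$-regular metric graphs have uniformly bounded entropic scale at $\a=\ln(D-1)$. Their accuracy is uniformly bounded for $\a>2\ln(D/2)$, and grows at least linearly in the girth for $\a<2\ln(D/2)$. Hence $\a/3$ in \eqref{eq: BSV} cannot be replaced by $c\a$ for any $c>1/2$.

\item (Remark~\ref{rem: tree}): The $D$-regular metric tree has critical budget $\ln(D-1)$. However, a mechanism of finite error that commutes with its automorphisms needs budget at least $2\ln(D/2)$.

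\item (Theorem~\ref{thm: log}): If $Z$ is a $D$-regular metric tree or a symmetric space of noncompact type, such as a hyperbolic space, then
$$
A(Z,\a_c+\e)\asymp_Z\ln(1/\e)\quad\text{as }\e\downarrow0.
$$
On these symmetric spaces the Laplace mechanism of~\cite{RBS} has error of order $1/\e$.
\end{enumerate}

\subsection{Some open problems}

\begin{itemize}
\item[(i)] Is there a space with $0<\a_c=2h<\infty$? Proposition~\ref{prop: strict} excludes discrete spaces of bounded geometry.
\item[(ii)] Does the logarithmic rate in the third example fail for all mechanisms that commute with the isometries of a hyperbolic space?
\end{itemize}

\subsection{Plan of the paper}

Section~\ref{s: basic} proves \eqref{eq: window} and its strict form. Section~\ref{s: lower} contains two lower bounds on accuracy, and Section~\ref{s: not A} applies the second of them to spaces without Property A. The mechanisms behind Theorems~\ref{thm: main}(i) and~\ref{thm: Nagata} are constructed in Sections~\ref{s: A} and~\ref{s: Nagata}. Section~\ref{s: examples} treats the examples. The appendix proves a theorem of Elek in the form that we need.

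\section{Basic properties of the critical budget}\label{s: basic}

\subsection{Background on nets}

An \emph{$s$-net} is a maximal $s$-separated subset. It is \emph{$s$-dense}: every point is within distance $s$ of one of its points. By composing with a map that moves each point to such a net point, one sees that a space and its nets have or lack Property A together. Property A is also preserved by bi-Lipschitz changes of the metric.

\begin{lemma}[Growth of nets]\label{lem: nets}
Let $Z$ be a metric space and $a>0$.
\begin{enumerate}[(i)]
\item If $a>h(Z)$, there are $a'\in(0,a)$, $s>0$ and an $s$-net $\NN$ such that $|\NN\cap B(x,r)|\le e^{a'r}$ for all $x\in Z$ and $r>0$. Consequently
\begin{equation}\label{eq: series}
\sup_{x\in Z}\sum_{y\in\NN}\big(1+\rho(x,y)\big)^2e^{-a\rho(x,y)}<\infty,
\end{equation}
and the part of the sum with $\rho(x,y)>R$ tends to zero uniformly in $x$ as $R\to\infty$.
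\item If some $s$-dense set $\NN$ satisfies $\sup_{x\in\NN}\sum_{y\in\NN}e^{-a\rho(x,y)}<\infty$, then $h(Z)\le a$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), take $h(Z)<a'<a$ and $s>s(Z,a')$, and sum over shells of unit width.

For (ii), let $C$ be the supremum and let $t\ge2s$. A $t$-separated subset of $B(x,r)$ injects into $\NN\cap B(x_0,r+2s)$, where $x_0\in\NN\cap B(x,s)$. So $N(B(x,r),t)\le Ce^{a(r+2s)}$. This packing number equals $1$ when $r\le t/2$. Given $\a>a$, it is therefore at most $e^{\a r}$ for all $r$ once $t$ is large enough.
\end{proof}

\begin{fact}[Contraction]\label{fact: contraction}
If $Z$ is geodesic, $C\ge1$, and $N(B(x,r),s)\le Ce^{\a r}$ for all $x\in Z$ and $r>0$, then $s(Z,\a)\le s+\frac2\a\ln C$.
\end{fact}

\begin{proof}
Let $t=\frac1\a\ln C$. If $r\le t$, then $N(B(x,r),s+2t)=1$. If $r>t$, move each $y\in B(x,r)$ toward $x$ by $\min(t,\rho(x,y))$. This shows that $N(B(x,r),s+2t)\le N(B(x,r-t),s)\le e^{\a r}$.
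\end{proof}

\subsection{The standard bounds}

\begin{fact}[Packing]\label{fact: packing}
If an $\a$-private mechanism has error at most $b\in(0,\infty)$, then every $4b$-separated set $\NN$ satisfies $\sum_{y\in\NN}e^{-\a\rho(x,y)}\le2$ for all $x\in Z$.
\end{fact}

\begin{proof}
The balls $B(y,2b)$, $y\in\NN$, are disjoint. By privacy and Markov's inequality, $\mu_x(B(y,2b))\ge\frac12e^{-\a\rho(x,y)}$.
\end{proof}

Call $w:Z\to[0,\infty)$ \emph{$\a$-regular} if $w(x')\le e^{\a\rho(x,x')}w(x)$ for all $x,x'$. This class is closed under sums, integrals and suprema, when these are finite. The next fact is immediate.

\begin{fact}[Normalization]\label{fact: normalization}
Let $(w_y)$ be $\a$-regular functions indexed by a countable subset of $Z$. If $\Sigma=\sum_yw_y$ is positive, finite and $\gamma$-regular, then the mechanism $\mu_x(y)=w_y(x)/\Sigma(x)$ is $(\a+\gamma)$-private.
\end{fact}

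\begin{proof}[Proof of \eqref{eq: window}]
Fact~\ref{fact: packing} and Lemma~\ref{lem: nets}(ii) give $h\le\a_c$. For $a>h$, take the net from Lemma~\ref{lem: nets}(i) and put $w_y(x)=e^{-a\rho(x,y)}$ for $y\in\NN$. Then $\Sigma$ is $a$-regular and $\Sigma\ge e^{-as}$. The resulting mechanism is $2a$-private, and its error is finite by \eqref{eq: series}.
\end{proof}

\subsection{Strict inequality}

We say that $Z$ has \emph{bounded geometry} if it is $s_0$-separated for some $s_0>0$ and $\sup_x|B(x,r)|<\infty$ for each $r$. This property is a bi-Lipschitz invariant. The next proof combines the bounded range property of the exponential mechanism~\cite{DR} with a Lipschitz envelope of the kind used in~\cite{BCSZ}.

\begin{proposition}\label{prop: strict}
If $Z$ has bounded geometry and $0<h(Z)<\infty$, then $\a_c(Z)<2h(Z)$.
\end{proposition}

\begin{proof}
Write $h=h(Z)$. By bounded geometry, \eqref{eq: series} holds with $Z$ in place of $\NN$ for every $a>h$. Let $0<\eta<h/2$, and put $a=h+\eta^2$ and $\beta=2a-\eta\ge3h/2$. Let $\mu_x(y)$ be proportional to $e^{-a\rho(x,y)}$, $y\in Z$. This mechanism has some finite error $b$. Below, $C$ denotes constants that depend only on $Z$.

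Fix $z\ne x$ and let $r=\rho(x,z)$. The ratios $q(y)=\mu_x(y)/\mu_z(y)$ have $\mu_z$-mean one and lie within a factor $e^{2ar}$ of each other. In particular $q\ge e^{-2ar}$. If the set $Y=\{q<e^{-\beta r}\}$ is nonempty, then also $q\le e^{\eta r}$. In that case $1\le e^{-\beta r}\mu_z(Y)+e^{\eta r}(1-\mu_z(Y))$, so
$$
\mu_z(Y)\le\frac{1-e^{-\eta r}}{1-e^{-2ar}}\le C\eta r.
$$
Since $e^{-\beta r}-q\le\eta re^{-\beta r}$, we obtain
$$
\sum_y\big(e^{-\beta r}\mu_z(y)-\mu_x(y)\big)_+\le C\eta^2r^2e^{-3hr/2}.
$$
The functions $w_y(x)=\sup_{z\in Z}e^{-\beta\rho(x,z)}\mu_z(y)$ are $\beta$-regular. Summing the last bound over $z$ gives $1\le\Sigma\le1+C\eta^2$, so $\Sigma$ is $(C\eta^2/s_0)$-regular. The normalized mechanism has budget at most $2h-\eta+C\eta^2$, which is less than $2h$ for small $\eta$. Its error is at most $\sup_x\sum_ze^{-\beta\rho(x,z)}(\rho(x,z)+b)<\infty$.
\end{proof}

\section{Lower bounds on accuracy}\label{s: lower}

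\begin{theorem}\label{thm: geodesic}
For every geodesic space $Z$ and $\a>0$, we have $s(Z,\a)\lesssim A(Z,\a)$.
\end{theorem}

\begin{proof}
Let $\MM$ be $\a$-private with error at most $b\in(0,\infty)$. Facts~\ref{fact: packing} and~\ref{fact: contraction} give $s(Z,\a)\le4b+2/\a$. Also $s(Z,\a)\le\diam Z$. If $\rho(x,x')\le1/\a$, then
$$
\rho(x,x')\le\E\,\rho(\MM(x),x)+\E\,\rho(\MM(x),x')\le(1+e)b.
$$
As $Z$ is geodesic, this yields $\min(1/\a,\diam Z)\le4b$. Hence $s(Z,\a)\le12b$.
\end{proof}

The packing argument compares many inputs with a single center. The next bound averages over a whole graph, and so it can detect structure that no single ball shows.

\begin{lemma}[Forest inequality]\label{lem: forest}
Let $(V,E)$ be a finite graph with $V\subset Z$ and $E\ne\emptyset$. For each $e\in E$, let $x_e\in Z$ be a point within distance $\ell$ of both endpoints of $e$. Suppose that for every $y\in Z$ the edge set $E_y=\{e:\rho(x_e,y)\le R\}$ contains no cycle. Then
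$$
A(Z,\a)\ge R\Big(1-e^{\a\ell}\,\frac{|V|}{|E|}\Big).
$$
\end{lemma}

\begin{proof}
Fix an $\a$-private mechanism. The sets $Y_F=\{y:E_y=F\}$, where $F\subset E$ runs over forests, form a finite Borel partition of $Z$. Root each component of $F$ and assign each edge to its endpoint farther from the root. This assignment is injective, so privacy gives
$$
\sum_{e\in F}\mu_{x_e}(Y_F)\le e^{\a\ell}\sum_{v\in V}\mu_v(Y_F).
$$
Summing over $F$, we get
$$
\sum_{e\in E}\mu_{x_e}\big(B(x_e,R)\big)\le e^{\a\ell}|V|.
$$
Thus some input $x_e$ is moved by more than $R$ with probability at least $1-e^{\a\ell}|V|/|E|$.
\end{proof}

\section{Lower bound on the critical budget: without Property A}\label{s: not A}

\begin{theorem}\label{thm: not A}
Suppose that $h(Z,\rho)<\infty$ and that $Z$ does not have Property A. For every integer $D>60$ there is a metric $\rho'$, bi-Lipschitz equivalent to $\rho$, such that
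$$
h(Z,\rho')\le\ln(2\sqrt D)\qquad\text{and}\qquad\a_c(Z,\rho')\ge\ln(D/60).
$$
\end{theorem}

By \eqref{eq: window}, the second bound forces $h(Z,\rho')>0$. Letting $D\to\infty$ gives Theorem~\ref{thm: main}(ii).

We will find in $Z$ subdivided graphs of average degree comparable to $D$ that have no cycles of small diameter. Then we will make their edges much shorter than all other steps. Throughout this section, fix $a>h(Z,\rho)$ and an $s$-net $\NN$ from Lemma~\ref{lem: nets}(i). Thus $|\NN\cap B(x,r)|\le e^{ar}$, and $\NN$ lacks Property A. Write $B(U,R)=\bigcup_{u\in U}B(u,R)$.

\subsection{Expanding sets}

The starting point is Elek's theorem~\cite{El} that uniform local amenability~\cite{BNSWW} implies Property A. It is stated in~\cite{El} for graphs, so the appendix gives a proof for nets.

\begin{lemma}[Local expansion]\label{lem: Elek}
There are $R_0,\e_0>0$ with the following property. For every $S>0$ there is a nonempty finite set $F\subset\NN$ such that
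$$
|F\cap B(U,R_0)|\ge(1+\e_0)|U|\quad\text{for all }U\subset F\text{ with }\diam U\le S.
$$
\end{lemma}

We thin these sets to leave room for the subdivision points.

\begin{lemma}[Thinning]\label{lem: thinning}
For every $D\ge3$ there is $R_1$ with the following property. For every $S>0$ there are a nonempty finite set $V\subset\NN$ and pairwise disjoint sets $T_v\subset\NN\cap B(v,R_1)$, $v\in V$, such that $v\in T_v$, $|T_v|>D$, and
\begin{equation}\label{eq: doubling}
|V\cap B(U,R_1)|\ge2|U|\quad\text{for all }U\subset V\text{ with }\diam U\le S.
\end{equation}
\end{lemma}

\begin{proof}
Choose an integer $i$ with $(1+\e_0)^i>D$ and put $\tau=2iR_0$. Choose an integer $j$ with $(1+\e_0)^j\ge2e^{a\tau}$ and put $R_1=jR_0+\tau$. Take $F$ from Lemma~\ref{lem: Elek} with parameter $S+2(i+j)R_0$. Iterating the expansion gives
$$
|F\cap B(U,kR_0)|\ge(1+\e_0)^k|U|
$$
for $k\le i+j$ and all $U\subset F$ of diameter at most $S$.

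Let $V$ be a $\tau$-net of $F$ and let $T_v=F\cap B(v,iR_0)$. These sets are disjoint and have more than $D$ points each. Every point of $F\cap B(U,jR_0)$ is within $\tau$ of a point of $V\cap B(U,R_1)$, and a ball of radius $\tau$ contains at most $e^{a\tau}$ points of $F$. This proves \eqref{eq: doubling}.
\end{proof}

\subsection{Graphs without small cycles}

Next we sample edges from a power of a random walk. The idea of extracting a graph of large girth from an expander in this way is taken from Kun's finite analogue~\cite{Kun} of the Gaboriau--Lyons theorem~\cite{GL}. We only need a large average degree, so first moments suffice.

\begin{lemma}[Sampling]\label{lem: sampling}
For every integer $D\ge3$ there is $R_2$ with the following property. For every $S>0$ there is a finite simple graph $(V,E)$ with $\emptyset\ne V\subset\NN$ such that:
\begin{enumerate}[(i)]
\item all degrees are at most $D$, and $|E|\ge D|V|/30$;
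\item the vertex set of every cycle has $\rho$-diameter greater than $S$;
\item there are distinct points $x_e\in\NN\setminus V$, $e\in E$, with $x_e$ within distance $R_2$ of both endpoints of $e$.
\end{enumerate}
\end{lemma}

\begin{proof}
Take $R_1$ from Lemma~\ref{lem: thinning} and let $k=e^{aR_1}$. Choose an integer $n$ with $(1-\frac1{4k^2})^{n/2}\le1/D$, and put $R_2=(n+1)R_1$. None of these depends on $S$. Take $V$ and $(T_v)$ from Lemma~\ref{lem: thinning} with parameter $S'=2S+2nR_1$.

Write $u\sim v$ for distinct points of $V$ at distance at most $R_1$. This auxiliary graph has degrees at most $k$. Let $\Delta$ be its Laplacian. The matrix $P=I-\Delta/(2k)$ is symmetric and stochastic, with spectrum in $[0,1]$.

Let $f:V\to\mathbb R$ have support of diameter at most $S'$. By \eqref{eq: doubling}, each set $\{f^2>t\}$ with $t>0$ has at least as many boundary edges as points. Integrating in $t$ and using Cauchy--Schwarz, as in Cheeger's inequality, we get
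$$
\|f\|_2^2\le\sum_{\{u,v\}:\,u\sim v}|f(u)^2-f(v)^2|\le\langle\Delta f,f\rangle^{1/2}\,(2k)^{1/2}\|f\|_2.
$$
Hence $\|Pf\|_2^2\le\langle Pf,f\rangle\le(1-\frac1{4k^2})\|f\|_2^2$. Each application of $P$ increases the diameter of the support by at most $2R_1$. So $Q=P^n$ satisfies
\begin{equation}\label{eq: Q}
\|Qf\|_2\le\|f\|_2/D\quad\text{whenever }\diam(\operatorname{supp}f)\le2S.
\end{equation}
In particular, all entries of $Q$ are at most $1/D$.

Form a random graph on $V$ by joining each pair $u\ne v$ independently with probability $DQ(u,v)/4$. Condition on the presence of an edge $uv$. The expected number of other edges at $u$ is at most $D/4$, so $u$ has degree above $D$ with probability at most $1/4$. The same holds for $v$.

Let $Q_W$ be the principal submatrix of $Q$ on $W=V\cap B(u,S)$. It has norm at most $1/D$ by \eqref{eq: Q}. A cycle through $uv$ of diameter at most $S$ contains a simple path in $W$ from $u$ to $v$ with at least two edges. The conditional probability that such a path exists is at most
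$$
\sum_{j\ge2}(D/4)^j\,Q_W^j(u,v)\le\sum_{j\ge2}4^{-j}=\frac1{12}.
$$
Simultaneously delete all edges that have an endpoint of degree above $D$ or lie on a cycle of diameter at most $S$. The expected number of surviving edges is at least
$$
\frac5{12}\cdot\frac D8\sum_{u\in V}\big(1-Q(u,u)\big)\ge\frac5{12}\cdot\frac D8\cdot\frac23\,|V|\ge\frac{D|V|}{30}.
$$
So some outcome satisfies (i) and (ii). For (iii), assign each edge $e$ to one of its endpoints $v$, and choose for $x_e$ a point of $T_v\setminus\{v\}$ not used before. The distance bound holds because the endpoints of an edge are at most $nR_1$ apart.
\end{proof}

\subsection{Changing the metric}

We now add shortcuts, as in Roe's warped metrics~\cite{Roe}.

\begin{proof}[Proof of Theorem~\ref{thm: not A}]
\emph{1. Disjoint graphs.} Since $D>60$, a graph from Lemma~\ref{lem: sampling} has more edges than vertices and thus has a cycle. By (ii) and (iii), $|V|\ge S/(2R_2)$. Given a finite set $X\subset\NN$, delete the vertices in $X$, their incident edges, and the edges with $x_e\in X$. At most $D|X|$ edges are lost, so $|E|\ge D|V|/60>0$ still holds if $S$ is large.

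By induction we obtain graphs $(V_n,E_n)$ with parameters $S_n\to\infty$ and $|E_n|\ge D|V_n|/60$, for which the sets $V_n\cup\{x_e:e\in E_n\}$ are pairwise disjoint. Let $H$ be the graph on $\NN$ that joins every $x_e$ to the two endpoints of $e$. In $H$, the points of $\bigcup_nV_n$ have degree at most $D$, the points $x_e$ have degree $2$, and all other points are isolated.

\emph{2. The metric.} Let $\Lambda\ge\max(1/s,1/R_2)$. For $x,y\in Z$, put $c(x,y)=1$ if $xy$ is an edge of $H$, and $c(x,y)=\Lambda\rho(x,y)$ otherwise. Let $\rho'(x,y)$ be the infimum of the total cost $c$ over finite chains from $x$ to $y$. Since $\rho/R_2\le c\le\Lambda\rho$, this is a metric and
$$
\rho/R_2\le\rho'\le\Lambda\rho.
$$

\emph{3. The critical budget.} Fix $R>0$. Suppose that all the points $x_e$ of a cycle in $(V_n,E_n)$ lie in a $\rho'$-ball of radius $R$. Then the cycle has $\rho$-diameter at most $R_2(2R+2)$, which is impossible for large $n$. Lemma~\ref{lem: forest} with $\ell=1$ bounds the accuracy of $(Z,\rho')$ below by $R(1-60e^\a/D)$. Since $R$ is arbitrary, $\a_c(Z,\rho')\ge\ln(D/60)$.

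\emph{4. The entropy.} Let $\beta=\ln(2\sqrt D)$. Define a matrix on $\NN$ by $M(x,y)=e^{-\beta c(x,y)}$ for $x\ne y$ and $M(x,x)=0$. Let $f=\sqrt D$ on $\bigcup_nV_n$ and $f=\sqrt2$ on the rest of $\NN$. The edges of $H$ contribute at most $e^{-\beta}\sqrt{2D}\,f(x)=f(x)/\sqrt2$ to $Mf(x)$. All other pairs contribute at most
$$
\sqrt D\sum_{y\in\NN\setminus\{x\}}e^{-\beta\Lambda\rho(x,y)}.
$$
As $\NN$ is $s$-separated, \eqref{eq: series} shows that this tends to zero uniformly in $x\in\NN$ as $\Lambda\to\infty$. Fix $\Lambda$ so large that $Mf\le\frac34f$.

Omitting the points outside $\NN$ does not increase the cost of a chain between two points of $\NN$. Therefore, for $x\in\NN$,
$$
\sum_{y\in\NN}e^{-\beta\rho'(x,y)}\le\sum_{j\ge0}\sum_{y\in\NN}M^j(x,y)\le\sum_{j\ge0}M^jf(x)\le4\sqrt D.
$$
The set $\NN$ is $\Lambda s$-dense for $\rho'$, so Lemma~\ref{lem: nets}(ii) gives $h(Z,\rho')\le\beta$.
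\end{proof}

\section{Upper bound on the critical budget: Property A}\label{s: A}

\begin{theorem}\label{thm: A}
If $Z$ has Property A, then $\a_c(Z)\le h(Z)$.
\end{theorem}

Together with \eqref{eq: window} and the bi-Lipschitz invariance of Property A, this gives Theorem~\ref{thm: main}(i). Like the relaxed mechanism of \cite[Section~5]{BSV}, our mechanism uses distances to sets rather than to points. Property A supplies sets for which the normalizing constant is almost equal to one.

\begin{proof}
Let $\a>h(Z)$ and $\eta>0$. Take an $s$-net $\NN$ from Lemma~\ref{lem: nets}(i) with $a=\a$, and put $\psi(r)=e^{-\a(r-s-1)_+}$. The sums $\sum_{z\in\NN}\psi(\rho(x,z))$ are bounded and have uniformly small tails. So Property A provides $S$ and measures $\xi_z$ such that
\begin{equation}\label{eq: xi}
\sum_{z\in\NN}\|\xi_z-\xi_{z_0}\|_1\,\psi(\rho(x,z))\le\eta\quad\text{for all }x\in Z,\ z_0\in\NN\cap B(x,s).
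\end{equation}
For $y$ in the countable set $\bigcup_{z\in\NN}\operatorname{supp}\xi_z$ and $t\in(0,1)$, let $U_{y,t}=\{z\in\NN:\xi_z(y)>t\}$. Define
$$
w_y(x)=\int_0^1\psi\big(\rho(x,U_{y,t})\big)\,dt,
$$
where the integrand is zero if $U_{y,t}$ is empty. Each $w_y$ is $\a$-regular. Let $\Sigma=\sum_yw_y$.

Fix $x\in Z$ and $z_0\in\NN\cap B(x,s)$, and split the integral at $t=\xi_{z_0}(y)$. For smaller $t$ we have $z_0\in U_{y,t}$, so the integrand equals $1$ throughout $B(x,1)$. Hence $\Sigma=1+T$ on $B(x,1)$, where
$$
T(x')=\sum_y\int_{\xi_{z_0}(y)}^1\psi\big(\rho(x',U_{y,t})\big)\,dt.
$$
The function $T$ is $\a$-regular. Bounding the integrand by $\sum_{z\in U_{y,t}}\psi(\rho(x,z))$ and using \eqref{eq: xi}, we find
$$
T(x)\le\sum_{z\in\NN}\sum_y\big(\xi_z(y)-\xi_{z_0}(y)\big)_+\psi(\rho(x,z))\le\eta.
$$
Since $x$ was arbitrary, $1\le\Sigma\le1+\eta$ everywhere. If $r=\rho(x,x')\le1$, then
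$$
\Sigma(x')-\Sigma(x)=T(x')-T(x)\le\eta(e^{\a r}-1)\le\eta e^\a r.
$$
If $r>1$, then $\Sigma(x')-\Sigma(x)\le\eta\le\eta e^\a r$ as well. Thus $\Sigma$ is $(\eta e^\a)$-regular, and the mechanism $w_y/\Sigma$ is $(\a+\eta e^\a)$-private by Fact~\ref{fact: normalization}.

Finally, $w_y(x)\le\sum_{z\in\NN}\xi_z(y)\psi(\rho(x,z))$. So the error is at most
$$
\sup_x\sum_{z\in\NN}\big(\rho(x,z)+S\big)\psi(\rho(x,z))<\infty.
$$
Hence $\a_c(Z)\le\a+\eta e^\a$. Let $\eta\downarrow0$ and $\a\downarrow h(Z)$.
\end{proof}

\section{Upper bound on accuracy: finite Nagata dimension}\label{s: Nagata}

Here we prove the upper bound in Theorem~\ref{thm: Nagata}. Dividing by a normalizing constant changes the probabilities of remote outputs, and these have almost no budget to spare. We therefore leave them untouched and adjust only the probabilities of nearby outputs.

By rescaling the metric we may assume that $\a=1$. We may also assume that $s(Z,1-\e)$ is finite. Fix $s>s(Z,1-\e)$ and set
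$$
K=(10m)^3,\qquad t=\ln\frac{50Km}{\e^2},\qquad R=s+t.
$$
Let $(U_i)$ be a Nagata cover at scale $R$ by nonempty sets. Choose $y_i\in U_i$ and write $d_i(x)=\rho(x,U_i)$.

\begin{lemma}[Distant sets]\label{lem: distant}
For every $x\in Z$,
$$
\sum_{i:\,d_i(x)\ge t}\big(1+d_i(x)-t\big)Ke^{-d_i(x)}\le\frac1{10}.
$$
\end{lemma}

\begin{proof}
Let $k\ge1$ be an integer. The ball $B(x,k)$ has an $s$-net with at most $e^{(1-\e)k}$ points. Since $Z$ is geodesic, the balls of radius $R$ around these points cover $B(x,t+k)$. So at most $me^{(1-\e)k}$ indices satisfy $d_i(x)<t+k$. Splitting the sum into the shells $t+k-1\le d_i(x)<t+k$, we bound it by
$$
Kme^{1-t}\sum_{k\ge1}(k+1)e^{-\e k}\le\frac{Kme^{1-t}}{(1-e^{-\e})^2}\le\frac{5Kme^{-t}}{\e^2}=\frac1{10}.
$$
Here we used $1-e^{-\e}\ge3\e/4$.
\end{proof}

For $\lambda\in[0,1]$, let
$$
F_x(\lambda)=\sum_i\min\big(\lambda e^{-d_i(x)/4},\ Ke^{-d_i(x)}\big).
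$$
By Lemma~\ref{lem: distant}, $F_x$ is finite and continuous. Some $d_i(x)$ vanishes, so $F_x$ is strictly increasing and $F_x(1)\ge1$. Let $\lambda(x)\in(0,1]$ be the unique solution of $F_x(\lambda)=1$. Our mechanism picks the index $i$ with probability
\begin{equation}\label{eq: pi}
p_i(x)=\min\big(\lambda(x)e^{-d_i(x)/4},\ Ke^{-d_i(x)}\big)
\end{equation}
and outputs $y_i$.

\begin{lemma}[Privacy]\label{lem: privacy}
Each function $p_i$ is $1$-regular.
\end{lemma}

\begin{proof}
Fix $x$. Call $i$ \emph{remote} if the second term in \eqref{eq: pi} is strictly smaller than the first. A remote index has $e^{-3d_i(x)/4}<1/K$, and so $p_i(x)<K^{-1/3}=1/(10m)$. At most $m$ indices have $d_i(x)<t$. Together with Lemma~\ref{lem: distant}, this shows that the remote indices have total probability at most $1/5$.

Let $r=\rho(x,x')\le1/2$. In the sum $F_{x'}(\lambda(x)e^{-3r/4})$, bound the minimum by its second term if $i$ is remote and by its first term otherwise. The bounds are at most $e^rp_i(x)$ and $e^{-r/2}p_i(x)$ respectively. Thus
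$$
F_{x'}\big(\lambda(x)e^{-3r/4}\big)\le\tfrac15e^r+\tfrac45e^{-r/2}\le1.
$$
The last inequality holds at $r=0$ and $r=1/2$, and in between by convexity. It follows that $\lambda(x')\ge\lambda(x)e^{-3r/4}$. So each term in \eqref{eq: pi} decreases by a factor of at most $e^r$ from $x$ to $x'$. For larger $r$, subdivide a geodesic.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm: Nagata}]
The lower bound is Theorem~\ref{thm: geodesic}. The mechanism above is $1$-private by Lemma~\ref{lem: privacy}. By Lemma~\ref{lem: distant},
$$
\E\,\rho(\MM(x),x)\le\sum_ip_i(x)\big(d_i(x)+LR\big)\le t+\frac1{10}+LR\lesssim L\Big(s+\ln\frac m\e\Big).
$$
Let $s\downarrow s(Z,1-\e)$ and undo the rescaling.
\end{proof}

\section{Examples}\label{s: examples}

\begin{theorem}[Regular graphs]\label{thm: regular}
Let $Z$ be a connected simple $D$-regular metric graph, $D\ge3$.
\begin{enumerate}[(i)]
\item We have $s(Z,\ln(D-1))\le6$.
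\item If $\a>2\ln(D/2)$, then $A(Z,\a)\le\dfrac{2e^{\a/2}-1}{2e^{\a/2}-D}$.
\item If the graph is finite and has girth $g$, then $A(Z,\a)\ge\dfrac g4\Big(1-\dfrac{2e^{\a/2}}D\Big)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) A ball of radius $r$ contains at most $2\sum_{0\le j\le r}(D-1)^j\le4(D-1)^r$ vertices. Rounding to a nearest vertex gives $N(B(x,r),1)\le4(D-1)^{r+1/2}\le(D-1)^{r+5/2}$. Apply Fact~\ref{fact: contraction}.

(ii) Let $q=1/(2e^{\a/2}-1)$ and $\theta=(D-1)q<1$. Suppose that $x$ lies on an edge $e$ at distance $\delta$ from its midpoint. Move along $e$ to the farther endpoint with probability $\frac12e^{-\a\delta}$, and to the nearer endpoint otherwise. Then walk away from $e$ without backtracking: at each vertex, stop with probability $1-\theta$, and take each of the $D-1$ onward edges with probability $q$. Output the final vertex.

If $x$ is a vertex, the farther endpoint has probability $q/(1+q)$. Hence each nonbacktracking path of length $j\ge0$ from $x$ has probability $(1-\theta)q^j/(1+q)$, whichever incident edge $e$ is used. So the mechanism is well defined.

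Along a fixed edge, the output law is a mixture of two fixed laws. The smaller weight has logarithmic derivative $\pm\a$. The larger weight has the opposite derivative, so its logarithmic derivative is at most $\a$ in absolute value. The mechanism is thus $\a$-private on each edge, and hence on $Z$. Its error is at most $1+\theta/(1-\theta)$, which is the stated bound.

(iii) Apply Lemma~\ref{lem: forest} to the whole graph, with $x_e$ the midpoint of $e$, $\ell=1/2$ and $R=g/4$. The edges of $E_y$ lie in a ball of radius $g/4+1/2<g/2$, which contains no cycle. Finally, $|E|/|V|=D/2$.
\end{proof}

Finite connected $D$-regular graphs of arbitrarily large girth exist~\cite{ES}. So (ii) and (iii) identify the threshold exactly. Given $c>1/2$, choose $D$ so that $\a=\ln(D-1)/c$ is less than $2\ln(D/2)$. Then $s(Z,c\a)\le6$ while $A(Z,\a)$ is unbounded, as claimed in Section~\ref{s: examples intro}.

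\begin{theorem}[Logarithmic blow-up]\label{thm: log}
Let $Z$ be a geodesic space of finite Nagata dimension. Suppose that for some Borel measure and some $h>0$, $k\ge0$,
\begin{equation}\label{eq: volume}
\vol B(x,r)\asymp_Z r^ke^{hr}\quad\text{for all }x\in Z,\ r\ge1.
\end{equation}
Then $\a_c(Z)=h$, and $A(Z,h+\e)\asymp_Z\ln(1/\e)$ for all small $\e>0$.
\end{theorem}

\begin{proof}
Let $\a=h+\e$ with $\e$ small. Constants $C\ge1$ may depend on $Z$. Comparing volumes gives
$$
N(B(x,r),2)\le C(r+1)^ke^{hr}\le C\e^{-k}e^{(h+\e/2)r}.
$$
By Fact~\ref{fact: contraction}, $s(Z,h+\e/2)\le C(1+k\ln(1/\e))$. Theorem~\ref{thm: Nagata}, with $\e/(2\a)$ in place of $\e$, gives the upper bound.

For the lower bound, let an $\a$-private mechanism have error at most $b$, where $b\ge1$, and let $\NN$ be a $4b$-net. By Fact~\ref{fact: packing},
$$
\int_Ze^{-\a\rho(x,z)}\,d\vol(z)\le\sum_{y\in\NN}e^{4\a b-\a\rho(x,y)}\vol B(y,4b)\le e^{Cb}.
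$$
The left side equals $\a\int_0^\infty e^{-\a r}\vol B(x,r)\,dr\asymp_Z\e^{-k-1}$. So $b\gtrsim_Z\ln(1/\e)$. Since $A(Z,\cdot)$ is nonincreasing, it is infinite on $(0,h]$.
\end{proof}

Regular metric trees satisfy \eqref{eq: volume} with $k=0$. Their entropic scale stays bounded as $\e\downarrow0$, so the term $\ln(1/\e)$ in Theorem~\ref{thm: Nagata} is necessary.

A symmetric space of noncompact type satisfies \eqref{eq: volume} with $k=(\operatorname{rank}-1)/2$ by~\cite{Kn}, and has finite Nagata dimension by~\cite{LS}. On such a space the Laplace mechanism, with density proportional to $e^{-\a\rho(x,\cdot)}$, has error
$$
\frac{\int_0^\infty(\a r-1)e^{-\a r}\vol B(x,r)\,dr}{\int_0^\infty\a e^{-\a r}\vol B(x,r)\,dr}\asymp_Z\frac1\e
\qquad\text{as }\e=\a-h\downarrow0.
$$

\begin{remark}[Symmetry breaking]\label{rem: tree}
By Theorem~\ref{thm: log}, the $D$-regular metric tree has critical budget $\ln(D-1)$. Suppose that an $\a$-private mechanism on the tree has finite error and satisfies $\mu_{\gamma x}=\gamma_*\mu_x$ for every automorphism $\gamma$. Pushing it forward by covering maps gives $\a$-private mechanisms, with no larger error, on all finite connected $D$-regular graphs. Theorem~\ref{thm: regular}(iii) then forces $\a\ge2\ln(D/2)$. So between the two thresholds, mechanisms of finite error exist, but none of them respects the symmetry of the tree.
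\end{remark}

\appendix
\section{Local expansion in spaces without Property A}

We prove Lemma~\ref{lem: Elek}. The argument follows the route of Elek~\cite{El}, which builds on~\cite{RWZ,Sa}; we claim no novelty for it.

\begin{proof}
Suppose that the conclusion fails. Then for all $R,\e>0$ there is $S$ such that every nonempty finite $F\subset\NN$ has a subset $U$ with $\diam U\le S$ and $|F\cap B(U,R)|<(1+\e)|U|$. We will deduce that $\NN$ has Property A.

Fix $R$. The \emph{components} of a set $W\subset\NN$ are those of the graph on $W$ that joins points at distance at most $R$. Call $W$ \emph{$S$-scattered} if all its components have diameter at most $S$.

\emph{1. Counting measure.} Given a finite $F$, keep a set $U$ as above, discard the rest of $F\cap B(U,R)$, and repeat with $F\setminus B(U,R)$. This produces an $S$-scattered subset that omits at most $\e|F|$ points.

\emph{2. General weights.} Let $k\ge2$ be an integer and $K=ke^{aR}$. Let $w$ be a finitely supported probability measure on $\NN$. Divide its support into the levels $\{K^j\le w<K^{j+1}\}$, $j\in\mathbb Z$. Discard the levels in the lightest residue class of $j$ modulo $k$. This loses mass at most $1/k$. The remaining levels fall into blocks of $k-1$ consecutive indices. Weights in one block differ by a factor of at most $K^k$, and weights in different blocks differ by a factor of more than $K$.

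Next discard each point $x$ that is within $R$ of a point $x'$ with $w(x')\ge Kw(x)$. This loses mass at most $e^{aR}/K=1/k$, and leaves different blocks more than $R$ apart. Finally, apply Step~1 to what remains of each block, with $\e=K^{-k}/k$. This again loses mass at most $1/k$. We obtain an $S$-scattered set of mass at least $1-3/k$, where $S$ does not depend on $w$.

\emph{3. Minimax.} By the minimax theorem, each finite $F\subset\NN$ has a random $S$-scattered subset that contains any given point of $F$ with probability at least $1-3/k$. The $S$-scattered sets form a closed subset of $\{0,1\}^\NN$. A subsequential weak limit along an exhaustion of $\NN$ gives a random $S$-scattered set $W$ that contains any given point of $\NN$ with probability at least $1-3/k$.

Let $\zeta_x$ be the uniform measure on the component of $x$ if $x\in W$, and let $\zeta_x=\delta_x$ otherwise. Then $\xi_x=\E\,\zeta_x$ is supported on the finite set $\NN\cap B(x,S)$. If $\rho(x,x')\le R$ and both points lie in $W$, then $\zeta_x=\zeta_{x'}$. Hence $\|\xi_x-\xi_{x'}\|_1\le12/k$ whenever $\rho(x,x')\le R$. Since $R$ and $k$ are arbitrary, $\NN$ has Property A, a contradiction.
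\end{proof}

\end{document}
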